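# Nearly Instance-Optimal Pure Differential Privacy Procedures for Whole Frequency Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric noise followed by a Bayes remap is the optimal way to release one count under $\epsilon$-differential privacy (DP), and it is commonly applied cell by cell. We ask what is optimal for a whole table with $K$ cells and a public total $n$. The benchmark is the best $\epsilon$-DP mechanism, of any form, designed with knowledge of the counts but not of which cell holds which count. We consider losses that add over cells, increase with the error, and are at most quadratic.

For each such loss we construct an $\epsilon$-DP mechanism with non-negative integer output. On every table, its risk is at most $1+\eta$ times the benchmark plus $d\cdot\mathrm{poly}(\log nK,1/\epsilon,1/\eta)$, where $d\le\sqrt{2n}+1$ is the number of distinct counts. The benchmark is taken at the table itself if its frequent count values have no gaps. Otherwise it is taken at a table obtained by moving $d\cdot\mathrm{poly}(\log nK,1/\epsilon,1/\eta)$ records. The inequality can fail without this modification or without the additive term. For multinomial tables with fixed $\epsilon$ and polynomially many cells, no modification is needed, with high probability, if an additive $o(n)$ is allowed.

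The optimal noise is geometric with two different tail rates. On some sparse tables its $L_1$ error is polylogarithmic, while every label-invariant post-processing of the standard geometric mechanism has error at least $(1-o(1))n$. When neighboring data sets differ by adding or removing a record, symmetric noise suffices, and one release meets the every-table guarantee for all of our losses.

**Keywords** *compound decision; empirical Bayes; geometric mechanism; optimality*

## 1 Introduction

An agency that publishes a frequency table must protect the people counted in it, and differential privacy (Dwork et al., 2006) makes this requirement precise. Many mechanisms meet the requirement, so the agency needs to know which one damages its table least.

For one count, the answer is known. Ghosh et al. (2012) prove that a remap of the geometric mechanism minimizes the Bayes risk for every prior on the count and every monotone loss. Li et al. (2022) recommend applying this construction to each cell of a table with a uniform prior, and develop tests for the resulting non-negative counts. Their optimality statement concerns one cell, averaged over all its possible values. It does not address the error on the table actually held, or mechanisms that treat cells jointly.

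For whole tables, Brenner and Nissim (2014) show that exact universal optimality is impossible. Hardt and Talwar (2010) and Geng and Viswanath (2016) study worst-case error, which can be far from the attainable error on a table with many small cells. Feldman et al. (2024) and Ye et al. (2025) obtain instance optimality for private distribution estimation, up to polylogarithmic and constant factors respectively. Their competitors know each cell probability approximately, so their benchmarks differ from ours. Bounds of that precision do not identify the optimal noise law.

Another line of work adapts the remap to the data. Kim et al. (2026) denoise additive mechanisms by empirical Bayes. Closest to our procedure, Kohli and Laskowski (2026) privatize the distribution of the counts and then choose the best transition matrix to apply to each cell. They use add-or-remove neighbors and optimize within the cell-wise class.

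We compare with all $\epsilon$-DP mechanisms. Following compound decision theory (Robbins, 1951; Greenshtein and Ritov, 2009), we allow the competitor to know the table up to a relabeling of its cells. Orlitsky and Suresh (2015) and Valiant and Valiant (2016) use this benchmark without privacy. In those problems the observation model is fixed and only the estimator is chosen. Here the competitor also chooses the noise, which may depend on the entire table and be dependent across cells.

Our main result is an approximate complete class theorem. The errors made in one run of any $\epsilon$-DP mechanism are, with high probability, nearly matched by independent two-rate geometric noise followed by a remap. The comparison loses a factor close to one and an additive term, and it is made after filling any gaps between frequent count values. The best rates and remap can be learned privately. This identifies the optimal risk, including its leading constant, whenever that risk dominates the additive term. To our knowledge, no such result against unrestricted mechanisms was known for frequency tables.

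Several ingredients have precedents. Our algorithm has the two-stage form of Kohli and Laskowski (2026). Splitting the budget unequally between a cell that gains a record and one that loses it underlies the optimized unary encoding of Wang et al. (2017), and is related to the bounded-range condition of Durfee and Rogers (2019). Our lower bound uses the switching method of combinatorial enumeration (Hasheminezhad and McKay, 2010). It is related in spirit to the one-run privacy audit of Steinke et al. (2023), which uses independently included records.

Section 2 gives the definitions and Section 3 presents the mechanism. Section 4 states the optimality results. Section 5 compares the mechanism with the standard one and examines the qualifications in the theorems. Section 6 concludes. All proofs are in the supplementary material that follows it.

## 2 DP Fundamentals and the Benchmark

Let $n,K\ge2$. A *table* is a vector $x\in\{0,\dots,n\}^K$ with $\sum_kx_k=n$. Two tables are *neighbors* if one is obtained from the other by moving one record to another cell. A *mechanism* $M$ maps a table to a random $y\in\{0,\dots,n\}^K$, with probabilities $M(y\mid x)$.

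**Definition 2.1** ($\epsilon$-Differential Privacy). $M$ is $\epsilon$-DP if $M(y\mid x)\le e^\epsilon M(y\mid x')$ for all $y$ and all neighbors $x,x'$.

**Definition 2.2** (Loss). A *cell loss* is a function $\ell$ on $\{0,\dots,n\}^2$ such that $0\le\ell(i,r)\le(i-r)^2$ and $\ell(i,r)$ does not decrease as $r$ moves away from $i$ in either direction. A *table loss* is
$$L(x,y)=\max_{\ell\in\mathcal F}\sum_{k=1}^K\ell(x_k,y_k),$$
where $\mathcal F$ is a non-empty set of at most $nK$ cell losses.

The main case is a single $\ell$. Examples are the $L_1$, squared and zero-one losses, and the Pearson-type loss $(i-r)^2/(i+1)$.

Write $R(M,x)=\mathrm E\,L(x,M(x))$, and let $\bar R(M,x)$ be its average over all permutations of the cells of $x$.

**Definition 2.3** (Oracle Risk). $R^*(x)=\inf\{\bar R(M,x):M\text{ is }\epsilon\text{-DP}\}$.

A different mechanism may be chosen for each $x$. Call $M$ *label-invariant* if permuting its input permutes its output law in the same way. Any mechanism can be symmetrized without affecting its privacy or $\bar R$. Hence $R^*(x)$ is also the least risk at $x$ among label-invariant $\epsilon$-DP mechanisms.

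The *profile* of $x$ is the vector $N(x)$ with $N_i=\#\{k:x_k=i\}$. Its number of non-zero entries is $d=d(x)$. Since $d(d-1)/2\le n$, we have $d\le\sqrt{2n}+1$.

**Skewed Geometric Mechanism (SG).** For $a,b>0$, write $Z\sim\mathrm{SG}(a,b)$ if $Z$ is integer-valued and
$$P(Z=j)\propto\begin{cases}e^{-aj},&j\ge0,\\ e^{bj},&j\le0.\end{cases}$$
The mechanism adds independent copies of $Z$ to the cells and truncates each result to $[0,n]$. Raising a count by one multiplies the probability of any output by at most $e^a$. Lowering a count multiplies it by at most $e^b$. The mechanism is therefore $(a+b)$-DP.

**Standard Geometric Mechanism.** This is the case $a=b=\epsilon/2$, with or without truncation. The procedure of Li et al. (2022), calibrated to the present neighbors, is a post-processing of it.

## 3 Optimal Mechanism

Fix a tolerance $\eta\in(0,1]$. Put $\epsilon_0=\min(\epsilon,1)$ and $\lambda=\log\{(n+1)K\}$, and define
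$$\Delta=\Big\lceil\frac{\sqrt\lambda}{\epsilon_0}\Big\rceil,\qquad \kappa=\frac{\eta}{20\Delta},\qquad W=\Big\lceil\frac{2\lambda}{\kappa}\Big\rceil,\qquad \gamma=\frac{\eta}{20W}.$$
Our error terms are powers of $W=O\{\log^{3/2}(nK)/(\eta\epsilon_0)\}$. The candidate noise rates are
$$\mathcal G=\{(a,b)\in(\gamma\mathbb Z)^2:\ a,b\ge\kappa,\ a+b\le\epsilon-\gamma\}.$$

A *local remap* is a stochastic matrix $\rho(r\mid z)$ on $\{0,\dots,n\}$ that vanishes when $|r-z|>W$. A *cell rule* adds $\mathrm{SG}(a,b)$ noise to a count, with $(a,b)\in\mathcal G$, truncates the result, and applies a local remap. Let $\mathcal Q$ be the set of transition matrices $Q=(Q_{ir})$ of cell rules. Define
$$r_\ell(N,Q)=\sum_{i,r}N_iQ_{ir}\ell(i,r),\qquad B(x)=\min_{Q\in\mathcal Q}\max_{\ell\in\mathcal F}r_\ell(N(x),Q).$$

> **Algorithm 1: The mechanism $M^*$.**
>
> **Input:** Table $x$, budget $\epsilon$, tolerance $\eta$, losses $\mathcal F$.
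>
> **Step 1.** For $i=0,\dots,n$, set $\hat N_i=\max\{0,N_i(x)+\zeta_i-4W^2\}$, with independent $\zeta_i\sim\mathrm{SG}(\gamma/4,\gamma/4)$.
>
> **Step 2.** Find $(a,b)\in\mathcal G$ and a local remap $\rho$ whose cell rule $\hat Q$ minimizes $\max_{\ell\in\mathcal F}r_\ell(\hat N,\hat Q)$.
>
> **Step 3.** Apply the $\mathrm{SG}(a,b)$ mechanism to $x$, obtaining $z$.
>
> **Step 4.** Draw $y_k\sim\rho(\cdot\mid z_k)$ independently, and release $y$.

*Remark 1.* Step 2 solves one linear program with $O(nW)$ variables for each of at most $(\epsilon/\gamma)^2$ pairs. For a single cell loss, the solution minimizes the posterior expected loss over $|r-z|\le W$, with prior proportional to $\hat N$. Thus the procedure of Li et al. (2022) is changed in two main ways: the prior is learned, and the two tails of the noise may differ.

**Proposition 1.** *$M^*$ is label-invariant and $\epsilon$-DP. It remains $\epsilon$-DP if $\hat N$ and $z$ are also published.*

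## 4 Optimality Among All Mechanisms

Call a value $i$ *common* in $x$ if $N_i\ge3W^4$. Call $m$ a *gap* if $N_m<W^3$ and $m$ lies between two common values that are at most $W$ apart. Any table with a unimodal profile, including any table with a decreasing profile, has no gaps.

We define the *filled table* $\tilde x$ as follows. For each gap $m$, let $i<m<i'$ be the nearest common values. Take $W^3$ unused pairs of cells with counts $i$ and $i'$. In each pair, move $m-i$ records from the second cell to the first. Each common value supplies fewer than $2W^4$ cells, so this is possible.

The construction changes at most $2dW^4$ cells and moves at most $dW^5$ records. If $x$ has no gaps, then $\tilde x=x$.

**Theorem 1.** *Let $x$ be any table and $M$ any $\epsilon$-DP mechanism. Let $X$ be a uniformly random permutation of $\tilde x$, and let $Y=M(X)$. With probability at least $1-e^{-2\lambda}$, there is a cell rule $Q\in\mathcal Q$, depending on $(X,Y)$, such that for every cell loss $\ell$,*
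$$r_\ell(N(x),Q)\le(1+\eta/2)\sum_{k=1}^K\ell(X_k,Y_k)+25\,d(x)W^6 .$$

**Theorem 2.** *For every table loss and every table $x$,*
$$R(M^*,x)\le(1+\eta/4)B(x)+d(x)W^5,\tag{1}$$
$$B(x)\le(1+\eta/2)R^*(\tilde x)+26\,d(x)W^6.\tag{2}$$
*Consequently,*
$$R(M^*,x)\le(1+\eta)R^*(\tilde x)+33\,d(x)W^6.\tag{3}$$

*Remark 2.* The theorems assume no sampling model and no relation among $n$, $K$ and $\epsilon$. For fixed $\epsilon$ and $\eta$, the additive term in (3) is $O(d\log^9 nK)$. For the $L_1$ loss, releasing zeros shows that $R^*\le n$. Taking $\eta=n^{-1/14}$ then bounds $R(M^*,x)-R^*(\tilde x)$ by $O(n^{13/14}\log^9nK)$ for fixed $\epsilon$, uniformly over tables.

*Remark 3.* Filling gaps changes the risk of any cell rule, under any cell loss, by $O(dW^6)$. Its role is like that of a shrinking neighborhood in a local minimax theorem. A mechanism can substantially outperform $M^*$ on the relabelings of $x$ only by losing that advantage when a few records move.

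### 4.1 Multinomial Tables

Under the sampling model of Li et al. (2022), the comparison can be made at the observed table itself.

**Theorem 3.** *Fix $\epsilon>0$, $\eta\in(0,1]$ and $C>0$, and let $K\le n^C$. Let $x\sim\mathrm{Multinomial}(n,P_1,\dots,P_K)$. For all large $n$, with probability at least $1-\exp(-n^{1/9})$,*
$$R(M^*,x)\le(1+\eta)R^*(x)+o(n).$$
*The threshold for $n$ and the $o(n)$ term are uniform over $K$, the probabilities $P$, and the table loss.*

The result is informative when the optimal risk is of order $n$. For the $L_1$ loss, let $\eta\to0$ slowly enough. Then no label-invariant $\epsilon$-DP mechanism, even one designed for the true $P$, improves on the expected error of $M^*$ by more than $o(n)$.

### 4.2 Preserving the Total

An agency may require the released counts to sum to $n$. Run Algorithm 1 with $\mathcal F=\{(r-i)_+,(i-r)_+\}$. Then add records, or delete existing records, at random until the total is $n$. Call the resulting $\epsilon$-DP mechanism $M^{**}$.

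**Corollary 1.** *Under the $L_1$ loss, for every table $x$ and every $\epsilon$-DP mechanism $M$ whose output sums to $n$,*
$$R(M^{**},x)\le(1+\eta)\bar R(M,\tilde x)+66\,d(x)W^6 .$$

### 4.3 One Release for All Losses

Suppose instead that the total is private. Tables are now arbitrary elements of $\{0,\dots,n\}^K$, where $n$ is a public bound on a cell count. Neighbors differ by one in a single cell, and $R^*$ is defined using these neighbors.

**Theorem 4.** *In this setting, replace $\mathcal G$ by the single pair $(\epsilon-\gamma,\epsilon-\gamma)$. Then Proposition 1 and Theorems 1 and 2 hold. In particular, the $\epsilon$-DP release $(\hat N,z)$ does not depend on the loss. A user with any table loss attains (3) on every table by applying Steps 2 and 4 to this release.*

*Remark 4.* This is an approximate extension of the universal optimality of Ghosh et al. (2012) to whole tables. It is consistent with Brenner and Nissim (2014), who consider exact optimality for users with arbitrary priors.

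## 5 Comparisons and Limits

Throughout this section we use the $L_1$ loss and the neighbors of Section 2, with $\epsilon$ and $\eta$ fixed. The first result computes an optimal constant and measures the cost of symmetric noise.

**Proposition 2.**

*(a) Let $x\in\{0,1\}^K$, with $K\to\infty$ and $n/K\to p\in(1/(1+e^\epsilon),1/2]$. Then*
$$\frac{R^*(x)}K\to\frac{2e^{\epsilon/2}\sqrt{p(1-p)}-1}{e^\epsilon-1}.$$
*For the best cell-wise remap of the standard geometric mechanism, the limit is $\min\{p,1/(1+e^{\epsilon/2})\}$.*

*(b) There are tables with $n\to\infty$ and $K$ polynomial in $n$ for which $R^*(x)=O(\log n)$ and $R(M^*,x)=O(\log^9n)$, while $\bar R(M,x)\ge(1-o(1))n$ for every post-processing $M$ of the standard geometric mechanism.*

For example, with $e^\epsilon=16$ and $p=0.2$, the limits in (a) are about $0.147$ and $0.2$. In (b), the non-zero counts are slightly too small to be located through symmetric noise. Shortening the upper tail of the noise makes them detectable.

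The next result shows that neither qualification in (3) can simply be removed.

**Proposition 3.**

*(a) Let $K$ be even, and let $x$ have $K/2$ zeros and $K/2$ twos. Then $R^*(x)\le3e^{-\epsilon}K$ and $R(M^*,x)\ge e^{-2\epsilon/3}K$. Hence, for $\epsilon\ge6$ and large $K$, inequality (3) fails with $x$ in place of $\tilde x$.*

*(b) For every large even $K$ there is an $n$ of order $K^2\log K$ with the following property. For every $\epsilon$-DP mechanism $M$, some table $x$ without gaps has $d(x)=K$, $R^*(x)\le1$ and $R(M,x)\ge d(x)/(1+e^\epsilon)$.*

## 6 Conclusion

Up to the error terms and gap filling in Theorem 2, the best label-invariant $\epsilon$-DP release of a frequency table consists of independent geometric noise and an empirical Bayes remap. If the total is public, the two tail rates should be adapted to the table and the loss. If the total is private, one symmetric release serves all the losses considered here.

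The powers of $W$ have not been optimized, and the bounds are informative only for very large tables. The results do not cover prior knowledge about particular cells, losses on merged cells, or the power of tests. The corresponding question under $(\epsilon,\delta)$-DP is also not addressed, because our lower bound applies the privacy constraint to large groups of records.

## Supplementary Material

Since $\lambda\ge\log6$ and $\Delta\ge2$, the tuning constants satisfy
$$W\ge80\lambda/\eta\ge140/\eta,\qquad \kappa\le\epsilon_0/20,\qquad \gamma\le\kappa/40,\qquad \gamma W^2\ge4\lambda.$$
For $Z\sim\mathrm{SG}(a,b)$ and an integer $j\ge0$, we have $P(|Z|>j)\le e^{-j\min(a,b)}$. In particular, if $a,b\ge\kappa$,
$$P(|Z|>W)\le e^{-2\lambda}\le 1/(Kn^2).\tag{4}$$

For $t\in\{0,\dots,n-1\}$, say that the *cut* $t$ separates $i$ and $r$ if $\min(i,r)\le t<\max(i,r)$. Every cell loss can be written as
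$$\ell(i,r)=\sum_tc_{it}\,1\{t\text{ separates }i\text{ and }r\},\qquad c_{it}\ge0.$$
For a transition matrix $Q$, let $q_{it}$ be the probability that $t$ separates the input $i$ from the output. For a pair $(X,Y)$, let $E_{it}$ be the number of cells with $X_k=i$ in which $t$ separates $X_k$ and $Y_k$. Then
$$r_\ell(N,Q)=\sum_{i,t}c_{it}N_iq_{it},\qquad \sum_k\ell(X_k,Y_k)=\sum_{i,t}c_{it}E_{it}.\tag{5}$$

### S1 A Switching Inequality

Fix a table with profile $N$, and let $O$ be the set of its permutations. Let $X$ be uniform on $O$, and let $Y=M(X)$ for an $\epsilon$-DP mechanism $M$. Put $J=12W^2$. For $S\subset\{0,\dots,n\}$ and distinct values $m,i$ with $N_m,N_i>0$, define
$$A_i(S)=\#\{k:X_k=i,\ Y_k\in S\},\qquad \Gamma(m,i,S)=\frac{(A_m(S)-J)_+/N_m}{(A_i(S)+J)/N_i}.$$
Thus $\Gamma$ is a conservative empirical likelihood ratio, computed from one run of $M$.

**Lemma 1.** *Let $(m_s,i_s,S_s)$, $s=1,\dots,p$, be fixed triples as above, with $2p\le J$ and $\sum_s(m_s-i_s)=0$. Put $g=\frac12\sum_s|m_s-i_s|$. Then*
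$$\mathrm E\prod_{s=1}^p\Gamma(m_s,i_s,S_s)\le e^{\epsilon g}.$$

*Proof.* Fix an output $y$. A *path* starts at some $x^0\in O$. At step $s$ it chooses a cell $k$ with $x^{s-1}_k=m_s$ and $y_k\in S_s$, and changes that count to $i_s$.

Every endpoint has total $n$ and profile $N'$, where
$$N'_i=N_i+\#\{s:i_s=i\}-\#\{s:m_s=i\}.$$
Let $O'$ be the set of tables with this profile, which is empty if $N'$ has a negative entry. An endpoint $x'$ is at most $g$ record moves from its starting point, so
$$M(y\mid x^0)\le e^{\epsilon g}M(y\mid x').$$

Evaluate the counts $A_i(S)$ at $(x^0,y)$. Each step changes one cell, so at least $\prod_s(A_{m_s}(S_s)-J)_+$ paths start at $x^0$.

Let $x'$ be the endpoint of one of these paths. Let $D(x')$ count all paths that end at $x'$, from any starting point. Every vector on such a path differs from $x'$ in at most $p$ cells, and hence from $x^0$ in at most $2p\le J$ cells. Tracing these paths backward gives
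$$D(x')\le\prod_s(A_{i_s}(S_s)+J).$$
It follows that
$$\psi(x^0,y):=\prod_s\frac{(A_{m_s}(S_s)-J)_+}{A_{i_s}(S_s)+J}\le\sum_{\text{paths from }x^0}\frac1{D(\text{endpoint})}.$$
Multiply by $M(y\mid x^0)$, sum over $x^0$, and group the paths by endpoint:
$$\sum_{x^0\in O}\psi(x^0,y)M(y\mid x^0)\le e^{\epsilon g}\sum_{x'\in O'}M(y\mid x').$$
Summing over $y$ gives $\mathrm E\,\psi(X,Y)\le e^{\epsilon g}|O'|/|O|$.

For integers $u\ge1$ and $v\ge0$, we have $u!/v!\le u^{u-v}$. So, if $O'$ is non-empty,
$$\frac{|O'|}{|O|}=\prod_i\frac{N_i!}{N'_i!}\le\prod_s\frac{N_{m_s}}{N_{i_s}}.$$
Since $\prod_s\Gamma(m_s,i_s,S_s)=\psi(X,Y)\prod_sN_{i_s}/N_{m_s}$, the lemma follows. ∎

### S2 Error Probabilities Attainable by Skewed Noise

Any remap of $\mathrm{SG}(a,b)$ noise satisfies $Q_{i+1,r}\le e^aQ_{ir}$ and $Q_{ir}\le e^bQ_{i+1,r}$. Splitting row $m$ at the cut $t$ gives
$$e^{a(m-i)}q_{it}+e^{b(i'-m)}q_{i't}\ge1\qquad(i\le t<i',\ i\le m\le i').\tag{6}$$
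The next lemma is a converse. It is a two-rate form of the one-count optimality in Ghosh et al. (2012), proved with the uniform jitter used by Awan and Slavković (2018).

**Lemma 2.** *Let $(a,b)\in\mathcal G$ and $H\subset\{0,\dots,n\}$. Let $\beta_{it}>0$, for $i\in H$ and $0\le t<n$, be non-increasing in $t$ on $t\ge i$. Suppose that*
$$e^{a(m-i)}\beta_{it}+e^{b(i'-m)}\beta_{i't}\ge1\tag{7}$$
*whenever $i,i'\in H$, $i\le t<i'$ and $i\le m\le i'$. Then some $Q\in\mathcal Q$ has $q_{it}\le\beta_{it}+e^{-2\lambda}$ for all $i\in H$ and all $t$.*

*Proof.* Let $V=Z+U$, where $Z\sim\mathrm{SG}(a,b)$ and $U$ is independent and uniform on $(0,1)$. Let $F$ be the distribution function of $V$, which is continuous, and let $\bar F=1-F$. Then
$$\bar F(v+1)=e^{-a}\bar F(v)\quad(v\ge0),\qquad F(v-1)=e^{-b}F(v)\quad(v\le1).$$
Given a real $\tau$ and integers $i<i'$, let $m$ be $\lfloor\tau\rfloor$ truncated to $[i,i']$. If $m>i$ then $\tau-m\ge0$, and if $m<i'$ then $\tau-m\le1$. Therefore
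$$e^{a(m-i)}\bar F(\tau-i)+e^{b(i'-m)}F(\tau-i')=\bar F(\tau-m)+F(\tau-m)=1.\tag{8}$$

Define
$$\tau_t=\inf\{\tau:\ \bar F(\tau-i)\le\beta_{it}\text{ for all }i\in H\text{ with }i\le t\}\in[-\infty,\infty).$$
These thresholds are non-decreasing in $t$, and $\bar F(\tau_t-i)\le\beta_{it}$ for $i\in H$ with $i\le t$.

We also have $F(\tau_t-i')\le\beta_{i't}$ for $i'\in H$ with $i'>t$. Otherwise $\tau_t$ is finite, and a slightly smaller $\tau$ satisfies both $F(\tau-i')>\beta_{i't}$ and $\bar F(\tau-i)>\beta_{it}$ for some $i\in H$ with $i\le t$. This contradicts (7) and (8).

On input $i$, report $r=\#\{t:\tau_t<i+V\}$. Then $r>t$ exactly when $i+V>\tau_t$, so the cut probabilities are at most $\beta_{it}$. This report is a remap of the truncated count $z$. Indeed, the geometric tails make the conditional law of $i+Z$ given $z$ independent of $i$.

Finally, replace $r$ by its nearest point in $[z-W,z+W]$. The remap is now local. If $|Z|\le W$, this interval contains $i$, so the new output lies between $i$ and $r$. By (4), each cut probability increases by at most $e^{-2\lambda}$. ∎

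### S3 Domination by a Cell Rule

**Lemma 3.** *In the setting of Section S1, let $H\subset\{0,\dots,n\}$ and $\sigma\in[0,1)$. Put $w=\Delta+\kappa^{-1}\log(1/\sigma)$, with $w=\infty$ if $\sigma=0$. Suppose that $N_m\ge W^3$ in each of the following cases:*

- *$m\in H$;*
- *there are $i,i'\in H$ with $i<m<i'\le i+W$ and $i'-m\le w$.*

*Then, with probability at least $1-e^{-2\lambda}$, some $Q\in\mathcal Q$ satisfies*
$$N_iq_{it}\le(1+\eta/2)E_{it}+19W^2+\sigma N_i1\{i>t\}\qquad\text{for all }i\in H\text{ and all }t.$$

*Proof.* **Step 1: empirical rates.** Let $\hat a$ and $\hat b$ be the smallest non-negative numbers such that
$$\Gamma(m,i,\{r>t\})\le e^{\hat a(m-i)}\qquad(0<m-i\le W),$$
$$\Gamma(m,i',\{r\le t\})\le e^{\hat b(i'-m)}\qquad(0<i'-m\le W).$$
Here $t$ ranges over all cuts, and $m,i,i'$ range over the values present in the table.

Take one ratio $\Gamma_1$ of the first kind, whose two values differ by $s$, and one ratio $\Gamma_2$ of the second kind, whose two values differ by $s'$. Choose a multiple $g$ of $ss'$ in $[2W^2,3W^2]$.

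Apply Lemma 1 to $g/s$ copies of the first triple and $g/s'$ copies of the second. These moves remove $g$ records and add $g$ records, and there are at most $6W^2=J/2$ of them. Markov's inequality gives
$$P\big(\Gamma_1^{1/s}\Gamma_2^{1/s'}>e^{\epsilon+\gamma}\big)\le e^{-\gamma g}\le e^{-8\lambda}.$$
There are at most $(n+1)^6$ such pairs of ratios. So, with probability at least $1-e^{-2\lambda}$,
$$\min(\hat a,\hat b)=0\quad\text{or}\quad\hat a+\hat b\le\epsilon+\gamma.\tag{9}$$
We work on this event from now on.

**Step 2: reduction.** In Step 3 we choose $(a,b)\in\mathcal G$ as a function of $(\hat a,\hat b)$ alone. We shall verify (7) for
$$\beta_{it}=(1+\eta/2)(E_{it}+J)/N_i+\sigma1\{i>t\}.$$
Lemma 2 then gives the result, because $1.5J+N_ie^{-2\lambda}\le19W^2$.

Fix $i,i',t,m$ as in (7). Put $u=(E_{it}+J)/N_i$ and $v=(E_{i't}+J)/N_{i'}$. Both are at least $1/K\ge e^{-\lambda}$. Hence (7) is immediate unless
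$$a(m-i)<\lambda\quad\text{and}\quad b(i'-m)<\min\{\lambda,\log(1/\sigma)\}.\tag{10}$$
Assume (10). Since $a,b\ge\kappa$, we get $i'-i\le W$ and $i'-m\le w-\Delta$.

Let $j$ be $i$, or $i'$, or any integer in $[i,i']$ within $\Delta$ of $m$. By hypothesis, $N_j\ge W^3$. The definitions of $\hat a$ and $\hat b$ give
$$\frac{A_j(\{r>t\})-J}{N_j}\le e^{\hat a(j-i)}u,\qquad \frac{A_j(\{r\le t\})-J}{N_j}\le e^{\hat b(i'-j)}v,$$
where the first is trivial for $j=i$ and the second for $j=i'$. Adding them,
$$e^{\hat a(j-i)}u+e^{\hat b(i'-j)}v\ge1-24/W\ge1-\eta/5.\tag{11}$$
Since $(1+\eta/2)e^{-\eta/10}(1-\eta/5)\ge1$, it is enough to prove
$$e^{a(m-i)}u+e^{b(i'-m)}v\ge e^{-\eta/10}(1-\eta/5).\tag{12}$$

**Step 3: choice of the rates.**

*Case 1: $\min(\hat a,\hat b)=0$.* Take any pair in $\mathcal G$. Use (11) with $j=i$ if $\hat b=0$, and with $j=i'$ if $\hat a=0$. It gives $u+v\ge1-\eta/5$, which implies (12).

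In the remaining cases $\hat a,\hat b>0$, so $\hat a+\hat b\le\epsilon+\gamma$.

*Case 2: $\hat a,\hat b\ge2\kappa$.* Obtain $a$ and $b$ by rounding $\hat a-\gamma$ and $\hat b-\gamma$ down to multiples of $\gamma$. Then $(a,b)\in\mathcal G$, $a\ge\hat a-2\gamma$ and $b\ge\hat b-2\gamma$. Since $2\gamma W=\eta/10$, inequality (11) with $j=m$ gives (12).

*Case 3: $\hat b<2\kappa$.* Let $b$ be the least multiple of $\gamma$ that is at least $2\kappa$. Let $a$ be the largest multiple with $a+b\le\epsilon-\gamma$. Then $a\ge\epsilon-2\kappa-3\gamma$, so
$$(a,b)\in\mathcal G,\qquad a\ge\epsilon_0/2,\qquad \hat a\le a+3\kappa.$$
Take $j=\max(i,m-\Delta)$. We claim that $\hat a(j-i)\le a(m-i)$. This is clear if $j=i$. Otherwise, (10) gives $m-i\le2\lambda/\epsilon_0$, and
$$\hat a(j-i)\le a(m-i)-\frac{\epsilon_0\Delta}2+\frac{6\kappa\lambda}{\epsilon_0}\le a(m-i).$$
The last step uses $\lambda\le\epsilon_0^2\Delta^2$ and $\kappa\Delta=\eta/20$. Also,
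$$\hat b(i'-j)\le b(i'-m)+2\kappa\Delta=b(i'-m)+\eta/10.$$
Thus (11) at $j$ gives (12).

*Case 4: $\hat a<2\kappa\le\hat b$.* Repeat Case 3 with the two rates exchanged and $j=\min(i',m+\Delta)$. ∎

### S4 Proofs of the Results in Sections 3 and 4

**Proof of Proposition 1.** Moving a record changes the profile by at most $4$ in $L_1$ norm, so Step 1 is $\gamma$-DP. Given $\hat N$, Step 3 is $(\epsilon-\gamma)$-DP. Multiplying the two likelihood ratio bounds shows that $(\hat N,z)$ is $\epsilon$-DP, and $y$ is a post-processing of this pair. No step uses the cell labels. ∎

**Proof of Theorem 1.** Let $N$ and $\tilde N$ be the profiles of $x$ and $\tilde x$, and let $H$ be the set of values common in $x$. For $i\in H$,
$$\tilde N_i\ge N_i-2W^4\ge W^3.$$
No other value loses cells, and every gap gains at least $W^3$ cells. So Lemma 3 applies to $\tilde x$ with $\sigma=0$. On its event,
$$N_iq_{it}\le(1+\eta/2)E_{it}+3W^4\tag{13}$$
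for $i\in H$. For $i\notin H$, inequality (13) holds because $N_i<3W^4$.

Call $t$ *near* $i$ if $i-2W\le t<i+2W$. For any cell loss, the weights $c_{it}$ of the cuts near $i$ sum to at most $8W^2$, and the weights of all cuts sum to at most $n^2$.

A cell rule crosses a cut that is not near its input only if $|Z|>W$. By (4), such cuts contribute at most $1$ to $r_\ell(N,Q)$. Multiply (13) by $c_{it}$, and sum over the near cuts of the $d$ values present in $x$. By (5),
$$r_\ell(N,Q)\le(1+\eta/2)\sum_k\ell(X_k,Y_k)+24dW^6+1.\qquad∎$$

**Proof of Theorem 2.** On the event of Theorem 1,
$$B(x)\le(1+\eta/2)L(X,Y)+25dW^6.$$
The complement has probability at most $e^{-2\lambda}$, and $B(x)\le Kn^2$. Taking expectations and then the infimum over $M$ proves (2).

For (1), we have $P(|\zeta_i|>4W^2)\le e^{-\gamma W^2}\le e^{-4\lambda}$. So, with probability at least $1-e^{-3\lambda}$,
$$N_i-8W^2\le\hat N_i\le N_i\qquad\text{for all }i.$$
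The complement contributes at most $1$ to the risk. Condition on an $\hat N$ that satisfies these bounds.

Since $\hat N\le N$, Step 2 gives $\max_\ell r_\ell(\hat N,\hat Q)\le B(x)$. By (4), a cell rule has expected loss at most $4W^2+1$ in each cell. Therefore
$$\max_\ell r_\ell(N,\hat Q)\le B(x)+8dW^2(4W^2+1)\le B(x)+33dW^4.$$

Let $c=4W^2$, $\theta=\eta/4$ and $T_\ell=\sum_k\min\{\ell(x_k,y_k),c\}$. By (4), $\mathrm E\,L(x,y)\le\mathrm E\max_\ell T_\ell+1$. The summands of $T_\ell$ are independent and lie in $[0,c]$, so
$$\mathrm E\,e^{\theta T_\ell/c}\le\exp\{(e^\theta-1)r_\ell(N,\hat Q)/c\}.$$
Summing over $\mathcal F$ and applying Jensen's inequality,
$$\mathrm E\max_\ell T_\ell\le(1+\theta)\max_\ell r_\ell(N,\hat Q)+c\lambda/\theta.$$
Here $c\lambda/\theta\le W^3$. Hence
$$R(M^*,x)\le(1+\eta/4)B(x)+42dW^4+W^3+2,$$
which implies (1) because $W\ge140$. Inequality (3) follows from (1), (2) and $(1+\eta/4)(1+\eta/2)\le1+\eta$. ∎

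**Proof of Theorem 3.** Here $\Delta$ and $1/\kappa$ are $O(\sqrt{\log n})$, and $W=O(\log^{3/2}n)$. Set $\sigma=\exp\{-(\log n)^{1/4}\}$, so that $w=O(\log^{3/4}n)$. We first show that, with the stated probability,
$$N_{i'}\ge n^{1/4}\ \Longrightarrow\ N_m\ge W^3\qquad\text{whenever }0\le m\le i'\le\min(n,m+w).\tag{14}$$

Suppose first that the cells are independent Poisson variables with means $\theta_k=nP_k$, and write $\mu_i=\mathrm EN_i$. Fix $m$ and $i'$ as in (14).

At most $n$ cells have $\theta_k>8(i'+\log n)$. Each of them takes the value $i'$ with probability at most $e^{-\theta_k/8}\le1/n$. Every other cell satisfies
$$P(x_k=i')\le\Big(\frac{\theta_k}{m+1}\Big)^{i'-m}P(x_k=m)\le\{8(w+\log n)\}^wP(x_k=m).$$
Thus $\mu_{i'}\le1+n^{o(1)}\mu_m$, uniformly in $P$, $m$ and $i'$.

Each $N_i$ is a sum of independent indicators, so Chernoff bounds apply. Let $n$ be large. If $\mu_m\ge n^{1/8}$, then $P(N_m<W^3)\le\exp(-n^{1/8}/8)$. Otherwise $\mu_{i'}\le n^{1/4}/6$, and $P(N_{i'}\ge n^{1/4})\le2^{-n^{1/4}}$.

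There are at most $(n+1)^2$ pairs $(m,i')$. Conditioning on the total being $n$ gives the multinomial law and multiplies probabilities by at most $e\sqrt n$. This proves (14) with the stated probability.

Now fix a table $x$ satisfying (14), and let $M$ be any $\epsilon$-DP mechanism. Lemma 3 applies to $x$ itself, with $H=\{i:N_i\ge n^{1/4}\}$. For $i\notin H$, use $N_iq_{it}\le n^{1/4}$. The term involving $\sigma$ occurs only for $i\ge1$, and $\sum_{i\ge1}N_i\le n$. Summing over near cuts and taking expectations, as in the two preceding proofs, gives
$$B(x)\le(1+\eta/2)R^*(x)+8W^2\{d(n^{1/4}+19W^2)+\sigma n\}+2.$$
Since $d\le\sqrt{2n}+1$ and $W^2\sigma\to0$, the additive term is $o(n)$. Combining this with (1) completes the proof. ∎

**Proof of Corollary 1.** Let $L_+=\sum_k(y_k-x_k)_+$ and $L_-=\sum_k(x_k-y_k)_+$. The chosen table loss is $L=\max(L_+,L_-)$.

Correcting the total changes $y$ by $|L_+-L_-|$ in $L_1$ norm. The corrected error is therefore at most $L_++L_-+|L_+-L_-|=2L$. For a competitor whose output sums to $n$, the $L_1$ error equals $2L$. The result follows by doubling (3). ∎

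**Proof of Theorem 4.** Under the new neighbors, Step 1 is $\gamma$-DP and the $\mathrm{SG}(\epsilon-\gamma,\epsilon-\gamma)$ mechanism is $(\epsilon-\gamma)$-DP. This gives Proposition 1.

In Lemma 1, an endpoint need no longer have the same total as its starting point. The lemma therefore holds, by the same proof, without the condition $\sum_s(m_s-i_s)=0$ and with $g=\sum_s|m_s-i_s|$.

In Step 1 of Lemma 3, apply it to $g/s$ copies of a single triple, where $g$ is a multiple of $s$ in $[2W^2,3W^2]$. This replaces (9) by $\max(\hat a,\hat b)\le\epsilon+\gamma$, with the same probability bound. The pair $a=b=\epsilon-\gamma$ then satisfies $a\ge\hat a-2\gamma$, $b\ge\hat b-2\gamma$ and $a,b\ge\kappa$. So (11) with $j=m$ gives (12), as in Case 2.

Lemma 2 and the proofs of Theorems 1 and 2 make no other use of the total or of the neighbor relation. ∎

### S5 Proofs of the Results in Section 5

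**Proof of Proposition 2.** (a) By continuity we may write $p=n/K$. Consider any remap of $\mathrm{SG}(a,b)$ noise with $a+b\le\epsilon$. Its risk is at least $K\{(1-p)u+pv\}$, where $u=q_{00}$ and $v=q_{10}$. By (6),
$$u+e^bv\ge1,\qquad e^au+v\ge1.$$
These inequalities remain true if $a$ is raised until $a+b=\epsilon$. In the non-negative quadrant they define a region with vertices $(1,0)$, $(0,1)$ and
$$(u,v)=\frac{(e^b-1,\ e^a-1)}{e^\epsilon-1}.$$
The first two vertices are the values of this formula at $a=0$ and $b=0$. The third is attained by reporting $\min(z,1)$.

Now $(1-p)e^b+pe^a\ge2e^{\epsilon/2}\sqrt{p(1-p)}$. Equality holds at $e^a=e^{\epsilon/2}\sqrt{(1-p)/p}$, where both rates are positive. Writing $\phi$ for the claimed limit, we obtain $R^*(x)\le K\phi\le B(x)$.

The table has no gaps. Apply (2), let $K\to\infty$, and then let $\eta\to0$, noting that $R^*$ does not depend on $\eta$. This gives the first limit. Evaluating the three vertices at $a=b=\epsilon/2$ gives the second.

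(b) For an integer $h\to\infty$, put
$$s=\lceil e^{\epsilon h/16}\rceil,\qquad \omega=e^{\epsilon h/2},\qquad K=\lceil8s\omega\rceil.$$
Let $x$ have $s$ cells equal to $h$ and all others zero. Then $n=sh$, $h=O(\log n)$ and $K=O(n^9)$.

Add $\mathrm{SG}(3\epsilon/4,\epsilon/4)$ noise. Report $h$ if the noisy count is at least $3h/4$, and report zero otherwise. The risk is at most
$$h\big(Ke^{-9\epsilon h/16}+se^{-\epsilon h/16}\big)=O(h).$$
The filled table changes at most $4W^4$ cells and has entries in $[0,h]$. The same rule thus gives $R^*(\tilde x)=O(hW^4)$, and (3) gives $R(M^*,x)=O(\log^9n)$.

Next, apply the untruncated standard geometric mechanism to a random permutation of $x$. Let $\omega_k\le\omega$ be the likelihood ratio of count $h$ to count $0$ in cell $k$, and put $\Sigma=\sum_k\omega_k$. In a zero cell, $\omega_k$ has mean $1$ and variance at most $\omega$. Since $K-s\ge7s\omega$, Chebyshev's inequality gives $\Sigma\ge3s\omega$ with probability at least $1-1/s$.

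The posterior probability of an $s$-set of non-zero cells is proportional to the product of its $\omega_k$. Let $e_j$ be the $j$th elementary symmetric polynomial in $\omega_1,\dots,\omega_K$. Then $se_s\ge(\Sigma-s\omega)e_{s-1}$. When $\Sigma\ge3s\omega$, the posterior probability $\pi_k$ that cell $k$ is non-zero therefore satisfies
$$\pi_k\le\frac{\omega e_{s-1}}{e_s}\le\frac{s\omega}{\Sigma-s\omega}\le\frac12.$$
In that case every estimate has posterior expected loss at least $h\sum_k\pi_k=n$. Hence $\bar R(M,x)\ge(1-1/s)n$. ∎

**Proof of Proposition 3.** (a) With $\bar\imath=\min(i,2)$, define
$$f(2\mid i)=\frac{e^{\epsilon\bar\imath/2}}{1+e^\epsilon},\qquad f(0\mid i)=\frac{e^{\epsilon(2-\bar\imath)/2}}{1+e^\epsilon}.$$
These two numbers sum to one if $i\ne1$, and to less than one if $i=1$.

On input $x'$, release $y\in\{0,2\}^K$ with probability $(1-e^{-\epsilon})\prod_kf(y_k\mid x'_k)$. Give the remaining probability to the all-ones table. Moving a record changes two factors, each by a ratio of at most $e^{\epsilon/2}$. The remaining probability always lies in $[e^{-\epsilon},1]$. So the mechanism is $\epsilon$-DP. On every permutation of $x$, its risk is at most
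$$\frac{2K}{1+e^\epsilon}+e^{-\epsilon}K\le3e^{-\epsilon}K.$$

For any cell rule and $t\in\{0,1\}$, inequality (6) with $m=0,1,2$ gives
$$q_{0t}+q_{2t}\ge\max\{e^{-2\min(a,b)},e^{-\max(a,b)}\}\ge e^{-2\epsilon/3}.$$
Summing over the two cuts bounds its risk below by $e^{-2\epsilon/3}K$. Given $\hat N$, the mechanism $M^*$ applies a cell rule, so it obeys the same bound. For $\epsilon\ge6$, the ratio of the two bounds is at least $e^2/3>2\ge1+\eta$, while the additive term in (3) is $o(K)$.

(b) Put $h=\lceil20\epsilon^{-1}\log K\rceil+3$, and start from the table with $x_k=kh$. For each $j\le K/2$, either move one record from cell $2j$ to cell $2j-1$ or leave both unchanged. Each of the resulting $2^{K/2}$ tables has $K$ distinct counts, spaced at least $h-2$ apart. None has a common value, so none has a gap.

For any one of these tables, apply the standard geometric mechanism and round each result to the nearest count present in that table. A cell is wrong with probability at most $2e^{-\epsilon(h-2)/4}\le2K^{-5}$, and its error is at most $Kh$. Thus $R^*(x)\le1$ for large $K$.

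Now fix an $\epsilon$-DP mechanism $M$ and a cell $k$. The family splits into pairs of neighbors in which this cell has counts $t$ and $t+1$. In each pair, the two probabilities of reporting on the wrong side of the cut $t$ sum to at least $2/(1+e^\epsilon)$, by Definition 2.1. Summing over cells shows that the average risk over the family is at least $K/(1+e^\epsilon)$, so some table has at least this risk. ∎

## References

Awan J, Slavković A (2018). Differentially private uniformly most powerful tests for binomial data. *Advances in Neural Information Processing Systems*, 31.

Brenner H, Nissim K (2014). Impossibility of differentially private universally optimal mechanisms. *SIAM Journal on Computing*, 43(5): 1513–1540.

Durfee D, Rogers R (2019). Practical differentially private top-k selection with pay-what-you-get composition. *Advances in Neural Information Processing Systems*, 32.

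Dwork C, McSherry F, Nissim K, Smith A (2006). Calibrating noise to sensitivity in private data analysis. In: *Theory of Cryptography Conference*, 265–284.

Feldman V, McMillan A, Sivakumar S, Talwar K (2024). Instance-optimal private density estimation in the Wasserstein distance. *Advances in Neural Information Processing Systems*, 37.

Geng Q, Viswanath P (2016). The optimal noise-adding mechanism in differential privacy. *IEEE Transactions on Information Theory*, 62(2): 925–951.

Ghosh A, Roughgarden T, Sundararajan M (2012). Universally utility-maximizing privacy mechanisms. *SIAM Journal on Computing*, 41(6): 1673–1693.

Greenshtein E, Ritov Y (2009). Asymptotic efficiency of simple decisions for the compound decision problem. *IMS Lecture Notes–Monograph Series*, 57: 266–275.

Hardt M, Talwar K (2010). On the geometry of differential privacy. In: *ACM Symposium on Theory of Computing*, 705–714.

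Hasheminezhad M, McKay BD (2010). Combinatorial estimates by the switching method. *Contemporary Mathematics*, 531: 209–221.

Kim M, Park J, Jung S (2026). Enhancing differentially private mechanisms via empirical Bayes. arXiv:2606.21107.

Kohli N, Laskowski P (2026). Preserving target distributions with differentially private count mechanisms. arXiv:2604.01468.

Li C, Wang N, Xu G (2022). Inference for optimal differential privacy procedures for frequency tables. *Journal of Data Science*, 20(2): 253–276.

Orlitsky A, Suresh AT (2015). Competitive distribution estimation. arXiv:1503.07940.

Robbins H (1951). Asymptotically subminimax solutions of compound statistical decision problems. In: *Second Berkeley Symposium on Mathematical Statistics and Probability*.

Steinke T, Nasr M, Jagielski M (2023). Privacy auditing with one (1) training run. *Advances in Neural Information Processing Systems*, 36.

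Valiant G, Valiant P (2016). Instance optimal learning of discrete distributions. In: *ACM Symposium on Theory of Computing*, 142–155.

Wang T, Blocki J, Li N, Jha S (2017). Locally differentially private protocols for frequency estimation. In: *USENIX Security Symposium*, 729–745.

Ye J, Feldman V, Talwar K (2025). Instance-optimality for private KL distribution estimation. arXiv:2505.23620.
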